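# BREAKDOWN OF PREDICTION FOR STATIONARY GAUSSIAN PROCESSES UNDER WORST-CASE OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step prediction of a stationary Gaussian process from $n$ observations, $k$ of which may be replaced. The positions and values of the outliers may depend on the $n$ data. The breakdown number is the least $k$ at which no predictor has smaller worst-case mean-squared error than the process mean. We determine it within an absolute constant factor, whenever the data have a nonsingular covariance matrix and are correlated with the next datum. For a first-order autoregression it is bounded in $n$. For fractional Gaussian noise with Hurst index $1/2<H<1$ it has order $n^{2-1/H}$. We also show that, at a stationary Gaussian process, the infimum of the asymptotic error under Papantoni-Kazakos's asymptotic continuity condition is the mass of the continuous spectrum.

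## I. INTRODUCTION

Papantoni-Kazakos [9] constructs clipped versions of the optimal linear predictor and makes two claims of resistance for them. The first is a positive breakdown point against independent outliers, where breakdown means that the error exceeds the variance of the process. The second is an asymptotic continuity condition, called (B), under which changing any small fraction of the data hardly moves the prediction. This second claim concerns outliers at worst-case positions. We determine how much resistance to such outliers any predictor can have at a Gaussian nominal process.

Deleting the last $k$ data is the obvious attack, but it need not cause breakdown. For a first-order autoregression with coefficient $\alpha$, a fraction $\alpha^{2k+2}$ of the variance remains predictable. We show that, nevertheless, a number of replacements independent of $n$ can make the conditional mean of the next datum exactly zero. This is one case of a general formula for the breakdown number in terms of the covariance.

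Finite-sample breakdown is due to Donoho and Huber [8], and resistance for dependent data was studied by Boente, Fraiman and Yohai [4]. Chen et al. [5] construct filters that tolerate arbitrary values at random positions, and point out impossibility results when the positions are chosen adversarially.

The closest lower bounds come from work on sparse attacks. Delgosha, Hassani and Pedarsani [6] treat two Gaussian classes. Their bounds match for diagonal covariances, asymptotically and up to logarithmic factors in the number of changes. Diakonikolas et al. [7] obtain sharp estimation rates for regression with isotropic Gaussian covariates and corrupted coordinates. Both works use couplings whose number of changes is controlled on average or with high probability. Exact breakdown requires an almost sure bound. We obtain one for every nonsingular covariance and every $n$, with no logarithmic loss. The passage from adversarial risk to couplings follows [3] and [11], and we also use Maurey's sampling argument [10]. The new step is a pair of inequalities for Hamming neighborhoods under a Gaussian law (Lemma 2).

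Section II defines the performance criteria. Section III contains the general results, and Section IV evaluates them for autoregressive and long-memory processes. Section V gives conclusions. The proofs are in the Appendix.

## II. PRELIMINARIES

The nominal process $\{X_t\}$ is real, stationary and Gaussian, with mean zero, variance one, correlations $r_j$ and spectral measure $F$. Let $f$ be the density of the absolutely continuous part of $F$ with respect to $d\omega/2\pi$ on $(-\pi,\pi]$. We write $\|U\|=(EU^2)^{1/2}$, and $\asymp$ denotes equality up to positive factors independent of $n$.

Let $X=(X_1,\dots,X_n)$ have covariance matrix $\Sigma$, and put
$$\rho_n=\|E\{X_{n+1}\mid X\}\|,\qquad \xi=\rho_n^{-1}E\{X_{n+1}\mid X\}=a^TX. \tag{1}$$
Except in Theorem 3, **we assume that $\Sigma$ is nonsingular and $\rho_n>0$.** By stationarity, $\rho_n$ is nondecreasing, and it is at most one.

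Let $d(x,y)$ be the number of coordinates in which $x$ and $y$ differ. A *$k$-contamination* is a random vector $Y$, generated from $X$ and independent randomization, such that $d(X,Y)\le k$ almost surely. In particular, the contamination has no access to $X_{n+1}$. For a Borel predictor $g$, define
$$e_n(k,g)=\sup_Y E\{[X_{n+1}-g(Y)]^2\}, \tag{2}$$
where the supremum is over all $k$-contaminations. The predictor $g=0$ has error one. The *breakdown number* is
$$k_n^*=\min\{k:\ e_n(k,g)\ge 1\text{ for every }g\}. \tag{3}$$
Thus $1\le k_n^*\le n$. This is the breakdown criterion of [9], applied to worst-case outliers and to the best predictor.

We also recall condition (B). Let $\gamma_m$ be the mean absolute difference of two vectors of length $m$, and put
$$D_m(x,y)=\inf\{s>0:\ \#\{i:\gamma_m(x_i^{i+m-1},y_i^{i+m-1})>s\}\le ns\}.$$
A sequence of predictors $g_n:\mathbb R^n\to\mathbb R$ satisfies **(B)** if the following holds. For all $\zeta,\eta>0$ there are $m$, $\delta>0$ and, for all large $n$, sets $\Gamma_n$ of nominal probability above $1-\eta$, such that
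$$x\in\Gamma_n,\quad D_m(x,y)<\delta\quad\Longrightarrow\quad |g_n(x)-g_n(y)|<\zeta. \tag{4}$$

## III. LIMITS ON OUTLIER RESISTANT PREDICTION

### The Breakdown Number

For a linear statistic $U=u^TX$, the largest uncertainty that deletion of $k$ data can cause is
$$N_k(U)=\max_{|S|\le k}\operatorname{Var}^{1/2}\{U\mid X_j,\ j\notin S\}. \tag{5}$$
This is a norm for each $k\ge1$. Define
$$\Theta_n(k)=\max_{U\ne0}\frac{E\{\xi U\}}{N_k(U)},\qquad K_n=\min_{k\ge1}\,k\,\Theta_n(k)^2. \tag{6}$$
Taking $U=\xi$ shows that $\Theta_n(k)\ge1$. For independent standard coordinates, $\Theta_n(k)$ would be the $k$-support norm [1] of the vector $a$.

**Theorem 1.** *Let $\Sigma$ be nonsingular and $\rho_n>0$.*

*(i) If $1\le k<K_n/8$, some bounded predictor has $e_n(k,g)<1$.*

*(ii) There is a contamination $Y^*$ that changes at most $196K_n$ data and satisfies $E\{X_{n+1}\mid Y^*\}=0$ almost surely.*

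*Consequently,*
$$K_n/8\le k_n^*\le196K_n. \tag{7}$$

The contamination in (ii) defeats all predictors at once. For $k\ge196K_n$, the pair $(Y^*,g=0)$ is therefore a saddle point of the prediction game. The proof does not use stationarity, so the theorem also applies to regression on any nonsingular Gaussian vector.

### Bounds in Terms of the Correlations

Put
$$R_n=\rho_n^{-1}\sum_{j=1}^n|r_j|,\qquad J=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{f(\omega)}. \tag{8}$$

**Theorem 2.** *Under the assumptions of Theorem 1:*

*(i) $k_n^*\ge R_n/8$.*

*(ii) If $J<\infty$, then $k_n^*\le196JR_n^2$.*

*(iii) If $F$ is absolutely continuous and $f\le M$, then $k_n^*\ge R_n^2/(8M)$.*

When $J<\infty$, the breakdown number is thus bounded in $n$ if and only if $\sum|r_j|<\infty$. If the hypothesis of (iii) holds as well, then
$$k_n^*\asymp\Big(\sum_{j=1}^n|r_j|\Big)^2. \tag{9}$$
In that case the correlations are square summable, so $k_n^*/n\to0$.

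### Asymptotic Performance under Condition (B)

Let $F_c$ be the total mass of the continuous part of $F$, including any singular continuous part.

**Theorem 3.** *Let the nominal process be any zero-mean, unit-variance stationary Gaussian process. Every sequence satisfying (B) has*
$$\liminf_{n\to\infty}E\{[X_{n+1}-g_n(X)]^2\}\ge F_c. \tag{10}$$
*For each $\varepsilon>0$, there is a uniformly bounded sequence of continuous predictors that satisfies (B) and whose error has upper limit at most $F_c+\varepsilon$.*

Hence only spectral lines can be predicted under (B). If the process has a spectral density, no sequence satisfying (B) improves asymptotically on the constant zero.

## IV. AUTOREGRESSIVE AND LONG-MEMORY NOMINAL PROCESSES

**Theorem 4.** *(i) Let $r_j=\alpha^{|j|}$, where $0<|\alpha|<1$. Then, with absolute constants,*
$$k_n^*\asymp\min\{n,(1-|\alpha|)^{-1}\}. \tag{11}$$

*(ii) Let $1/2<H<1$. Suppose that, for some $c_1,c_2>0$, all $j\ge1$ and almost all $\omega$,*
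$$c_1j^{2H-2}\le r_j\le c_2j^{2H-2},\qquad |r_{j+1}-r_j|\le c_2j^{2H-3},\qquad f(\omega)\ge c_1|\omega|^{1-2H}. \tag{12}$$
*Then, with constants depending only on $H,c_1,c_2$,*
$$k_n^*\asymp n^{2-1/H}. \tag{13}$$

Fractional Gaussian noise satisfies (12). Indeed, by [2], its correlations and spectral density are
$$r_j=\tfrac12\big(|j+1|^{2H}-2|j|^{2H}+|j-1|^{2H}\big),\qquad f(\omega)=c_H|1-e^{i\omega}|^2\sum_{l\in\mathbb Z}|\omega+2\pi l|^{-2H-1}.$$

### Comparisons

The example in [9] is the first-order autoregression, and its simplest predictor is $\alpha$ times the clipped last observation. The nominal error of that predictor is below the variance. By Theorem 3, it cannot satisfy (B), contrary to the statement in [9]. One can see this directly by changing the last observation, and the theorem shows that no other design repairs it. By Theorem 4, a positive breakdown point cannot be extended to worst-case positions for this process either. These conclusions do not concern the independent outlier model of [9].

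The sizes of the correlations do not determine the order of $k_n^*$. Let $1/2<H<3/4$, and let $s_j=\pm1$ be the Rudin–Shapiro signs, for which $\sup_\omega|\sum_{j\le N}s_je^{ij\omega}|=O(\sqrt N)$ [12]. Take $r_j=\varepsilon s_jj^{2H-2}$ for $j\ge1$. By partial summation, $f=1+2\sum r_j\cos j\omega$ converges uniformly, and it lies in $[1/2,3/2]$ for small $\varepsilon$. Then (9) gives $k_n^*\asymp n^{4H-2}$. At $H=2/3$ this is $n^{2/3}$, whereas fractional Gaussian noise gives $n^{1/2}$. In both cases $R_n\asymp n^{1/3}$.

## V. CONCLUSIONS

For nondegenerate Gaussian processes, the number of worst-case outliers that makes all prediction useless is determined, within an absolute factor, by a problem involving only linear statistics. We have not optimized the constants in (7).

Theorem 1 locates the point where the gain over the constant predictor vanishes. It does not promise a large gain below that point, and the predictor in part (i) acts only on a rare event. Under condition (B), Theorem 3 gives the size of the best asymptotic gain: its supremum is the power in the spectral lines.

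## APPENDIX

Let $\mathcal L$ be the linear span of $X_1,\dots,X_n$. Let $\mathcal L_S$ be the subspace orthogonal to all $X_j$ with $j\notin S$, and let $\Pi_S$ be the orthogonal projection onto it. Then $N_k(U)=\max_{|S|\le k}\|\Pi_SU\|$.

For a set $B$, write $B^{+k}=\{x:d(x,B)\le k\}$. If $B$ is compact, this is a finite union of closed cylinders. Finally, $\xi_+$ and $\xi_-$ denote the positive and negative parts of $\xi$.

### Proof of Theorem 1(i)

Since $2k\Theta_n(2k)^2\ge K_n>8k$, there is $U=u^TX$ with $E\{\xi U\}=1$ and $\nu:=N_{2k}(U)<1/2$. In this proof, put $|x|^2=x^T\Sigma^{-1}x$ and $z=\Sigma u$. Then $a^Tz=1$, and $|a^Tx|\le|x|$ for all $x$.

If a vector $\Delta$ is supported on $S$ with $|S|\le2k$, then $\Delta^T\Sigma^{-1}X$ belongs to $\mathcal L_S$ and has norm $|\Delta|$. Its covariance with $U$ is $u^T\Delta$. Hence
$$|u^T\Delta|\le\nu|\Delta|. \tag{A.1}$$

Let $B=\{x:|x-Lz|\le1\}$, and let $L\to\infty$ with $n$ fixed. On $B$ we have $a^Tx\ge L-1$ and $|x|\le L|z|+1$, so
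$$E\{\xi_+1_B(X)\}\ge\exp\{-L^2|z|^2/2-O(L)\}. \tag{A.2}$$

Now let $x\in B^{+2k}$ and $a^Tx\le0$. Write $x=Lz+\Delta+e$, where $|e|\le1$ and $\Delta$ has at most $2k$ nonzero entries. Then $|\Delta|\ge-a^T\Delta\ge L-1$. With $c=1/2-\nu$, (A.1) gives, for large $L$,
$$|Lz+\Delta|^2\ge L^2|z|^2+|\Delta|(|\Delta|-2L\nu)\ge L^2(|z|^2+c).$$
Thus $|x|\ge L(|z|^2+c)^{1/2}-1$. Since $\xi_-\le|X|$ and $|X|^2$ is chi-squared,
$$E\{\xi_-1_{B^{+2k}}(X)\}\le\exp\{-L^2(|z|^2+c)/2+O(L)\}. \tag{A.3}$$

Fix $L$ so large that the left side of (A.2) exceeds that of (A.3), and call the difference $\beta$. Let $g=\rho_n\beta1_{B^{+k}}$. For any $k$-contamination, $X\in B$ implies $Y\in B^{+k}$, which implies $X\in B^{+2k}$. Therefore
$$E\{X_{n+1}g(Y)\}=\rho_nE\{\xi g(Y)\}\ge\rho_n^2\beta^2,$$
and $e_n(k,g)\le1-\rho_n^2\beta^2<1$. ∎

### Proof of Theorem 1(ii)

Choose $k$ attaining the minimum in (6), and put
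$$\Theta=\Theta_n(k),\qquad q=\lceil48\Theta^2\rceil,\qquad h=qk,\qquad\theta=24^{-1/2}.$$
Since $\Theta\ge1$, we have $h\le49K_n$. We will construct $Y^*$ with at most $4h$ changes. If $n\le h$, take $Y^*=0$. Assume from now on that $n>h$.

**Lemma 1.** *There are index sets $S_0,S_1,\dots,S_I$, each of size at most $h$, with the following property. If $X'=(X_j)_{j\notin S_0}$, then*
$$V:=E\{\xi\mid X'\}=\sum_{i=1}^I\lambda_iT_i, \tag{A.4}$$
*where the $\lambda_i$ are probability weights, $T_i$ is linear in $X'$, $\|T_i\|\le\theta$, and $T_i$ is independent of $\mathcal F_i=\sigma(X_j:j\notin S_0\cup S_i)$.*

*Proof.* The norm $N_k$ is the support function of the convex hull of the unit balls of the spaces $\mathcal L_S$, $|S|\le k$. This hull is compact, so (6) and the separation theorem place $\xi/\Theta$ in it. Thus $\xi=\mathbb EZ$ for a finitely valued random element $Z$ of $\mathcal L$, each of whose values has norm at most $\Theta$ and lies in some $\mathcal L_S$ with $|S|\le k$. Here $\mathbb E$ refers only to this auxiliary randomness.

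Let $T$ and $T'$ be independent averages of $q$ independent copies of $Z$. Each of their values lies in some $\mathcal L_S$ with $|S|\le h$, and
$$\mathbb E\|T-T'\|^2\le2\Theta^2/q\le\theta^2.$$
Fix a value $T^0$ of $T'$ with $\mathbb E\|T-T^0\|\le\theta$, and a set $S_0$ with $|S_0|\le h$ and $T^0\in\mathcal L_{S_0}$.

Let $Q$ be the projection onto the span of $X'$. Since $QT^0=0$, we have $V=\mathbb E\,QT$ and $\mathbb E\|QT\|\le\theta$. If $T\in\mathcal L_S$, then $QT$ is orthogonal to every $X_j$ with $j\notin S_0\cup S$, and so is independent of these variables. Rescale each nonzero value of $QT$ to norm $\theta$, adjust its weight inversely, and give the remaining weight to zero. This yields (A.4). ∎

In the next two lemmas, sets lie in the space of values of $X'$ and are identified with the corresponding events. Put $c_0=\theta/\sqrt{2\pi}$.

**Lemma 2.** *Let $A,D,D^*$ be Borel sets.*

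*(a) If $D$ contains every point within distance $h$ of both $A$ and its complement, then $E\{\xi1_A\}\le c_0P(D)$.*

*(b) If $D^*\supset D^{+h}$, then $c_0P(D)\le E\{\xi_\pm1_{D^*}\}$ for both signs.*

*Proof.* Fixing the coordinates that generate $\mathcal F_i$ defines a fiber of Hamming diameter at most $h$. We compute conditional probabilities with the Gaussian conditional law on each fiber.

(a) The event $G_i=\{0<P(A\mid\mathcal F_i)<1\}$ is a union of fibers that meet both $A$ and its complement. Hence $G_i\subset D$. The variable $E\{T_i1_A\mid\mathcal F_i\}$ vanishes off $G_i$. On $G_i$ it is at most $E(T_i)_+\le c_0$. Take expectations and use (A.4).

(b) Put $V_i=E\{\xi\mid\mathcal F_i\}$ and $W_i=V-V_i$. Both have norm at most $\|V\|\le\theta$, and the pair $(T_i,W_i)$ is independent of $\mathcal F_i$. Convexity and the inequality $V_i^2\le2V^2+2W_i^2$ give
$$1=e^{2V^2}e^{-2V^2}\le\sum_i\lambda_i\,e^{2T_i^2+2W_i^2}\,e^{-V_i^2}. \tag{A.5}$$
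By the Cauchy–Schwarz inequality, $Ee^{2T_i^2+2W_i^2}\le(1-8\theta^2)^{-1/2}=\sqrt{3/2}$.

The event $C_i=\{P(D\mid\mathcal F_i)>0\}$ belongs to $\mathcal F_i$, contains $D$ up to a null set, and lies in $D^*$. Multiplying (A.5) by $1_D$ and using independence, we obtain
$$P(D)\le\sqrt{3/2}\,\sum_i\lambda_iE\{1_{C_i}e^{-V_i^2}\}. \tag{A.6}$$

Given $\mathcal F_i$, the variable $\xi$ is Gaussian with mean $V_i$ and variance $1-\|V_i\|^2\in[3/4,1]$. Since $\frac23(t+|V_i|)^2\le2t^2+V_i^2$,
$$E\{\xi_\pm\mid\mathcal F_i\}\ge\frac{e^{-V_i^2}}{\sqrt{2\pi}}\int_0^\infty te^{-2t^2}dt=\frac{e^{-V_i^2}}{4\sqrt{2\pi}}.$$
Substitute this in (A.6), and note that $4\sqrt{3/2}\,\sqrt{2\pi}=1/c_0$. ∎

**Lemma 3.** *For every compact set $B$, $E\{\xi_+1_B\}\le E\{\xi_-1_{B^{+6h}}\}$.*

*Proof.* Write $B_{ij}=B^{+jh}\setminus B^{+ih}$ for $i<j$. For $i=2$ and $i=4$,
$$E\{\xi_+1_B\}-E\{\xi_-1_{B^{+6h}}\}=E\{\xi1_{B^{+ih}}\}-E\{\xi_+1_{B_{0i}}\}-E\{\xi_-1_{B_{i6}}\}. \tag{A.7}$$
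If $P(B_{13})\le P(B_{35})$, the two parts of Lemma 2 give
$$E\{\xi1_{B^{+2h}}\}\le c_0P(B_{13})\le c_0P(B_{35})\le E\{\xi_-1_{B_{26}}\}.$$
Otherwise they give
$$E\{\xi1_{B^{+4h}}\}\le c_0P(B_{35})\le c_0P(B_{13})\le E\{\xi_+1_{B_{04}}\}.$$
In either case (A.7) is nonpositive. ∎

We return to $\mathbb R^n$. The measures $\nu_\pm(B)=E\{\xi_\pm1_B(X)\}$ have equal mass. Apply Lemma 3 to the projection of a compact set $B\subset\mathbb R^n$. Since $|S_0|\le h$, we get
$$\nu_+(B)\le\nu_-(B^{+7h}). \tag{A.8}$$

We use Strassen's theorem [13, Theorem 11] in the following form. Let $\nu_+,\nu_-$ be finite Borel measures of equal mass on $\mathbb R^n$, and let $C\subset\mathbb R^n\times\mathbb R^n$ be closed. Suppose that $\nu_+(B)\le\nu_-\{x':(x,x')\in C\text{ for some }x\in B\}$ for every compact $B$. Then some measure concentrated on $C$ has marginals $\nu_+$ and $\nu_-$. (The usual condition on open sets follows by inner regularity.)

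The set $C=\{(x,x'):d(x,x')\le7h\}$ is closed, so (A.8) yields such a measure $\pi$. Define $y(x,x')$ by starting from $x$ and copying from $x'$ the first $\lceil d(x,x')/2\rceil$ coordinates in which they differ. On $C$, this point is within distance $4h$ of both $x$ and $x'$.

If $a^TX>0$, draw $\tilde X$ from the conditional law under $\pi$ of the second point given that the first is $X$, and put $Y^*=y(X,\tilde X)$. If $a^TX<0$, draw the first point $\tilde X$ given that the second is $X$, and put $Y^*=y(\tilde X,X)$. This is a $4h$-contamination. For every bounded Borel $g$,
$$E\{\xi_+g(Y^*)\}=\int g(y(x,x'))\,d\pi=E\{\xi_-g(Y^*)\}.$$
Hence $E\{X_{n+1}\mid Y^*\}=\rho_nE\{\xi\mid Y^*\}=0$. ∎

### Proof of Theorem 2

We index the data by lag, so that $U=\sum_{j=1}^nu_jX_{n+1-j}$ and $E\{\xi U\}=\rho_n^{-1}\sum u_jr_j$. From (5),
$$N_k(U)\le\max_{|S|\le k}\Big\|\sum_{j\in S}u_jX_{n+1-j}\Big\|. \tag{A.9}$$

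Take $u_j=\operatorname{sgn}r_j$. Then $E\{\xi U\}=R_n$ and $N_k(U)\le k$, so $k\Theta_n(k)^2\ge k\Theta_n(k)\ge R_n$. Under the hypothesis of (iii), $N_k(U)\le\sqrt{Mk}$, so $k\Theta_n(k)^2\ge R_n^2/M$. Theorem 1 now gives (i) and (iii).

For (ii) we prove a more general bound, valid whenever $f>0$ almost everywhere. For a finitely supported sequence $\Delta$ on $\mathbb Z$, put
$$\|\Delta\|_*^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_j\Delta_je^{ij\omega}\Big|^2\frac{d\omega}{f(\omega)}.$$
Let $S$ be the part of its support in $[1,n]$. The statistics $U$ and $\Pi_SU$ have the same coefficients on $S$. Apply Parseval's identity and the Cauchy–Schwarz inequality to the coefficients of $\Pi_SU$. This gives
$$\Big|\sum_{j=1}^nu_j\Delta_j\Big|\le\|\Pi_SU\|\,\|\Delta\|_*.$$
Consequently, if $r_j/\rho_n=\sum_t\Delta_j^t$ for $1\le j\le n$, and each $\Delta^t$ has at most $k$ nonzero entries, then
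$$\Theta_n(k)\le\sum_t\|\Delta^t\|_*. \tag{A.10}$$
Sequences supported on single points give $\Theta_n(1)\le\sqrt J\,R_n$. Thus $K_n\le JR_n^2$, and (ii) follows. ∎

### Proof of Theorem 3

Let $\psi_M$ denote clipping to $[-M,M]$. Clipping a sequence of predictors preserves (B), and it increases the root mean-squared error by at most $\|X_1-\psi_M(X_1)\|$. This tends to zero as $M\to\infty$, so it suffices to prove (10) when $|g_n|\le M$. We may also assume $F_c>0$, in which case $\Sigma$ is nonsingular.

Fix $\zeta,\eta$, and take $m,\delta,\Gamma_n$ from (4). The window averages in the definition of $D_m$ sum to at most $n\gamma_n$. Markov's inequality therefore gives $D_m\le\sqrt{\gamma_n}$. Consider the Lipschitz regularization
$$G_n(x)=\inf_y\{g_n(y)+2M\delta^{-2}\gamma_n(x,y)\}.$$
We have $-M\le G_n\le g_n$. Points $y$ with $\gamma_n(x,y)\ge\delta^2$ contribute at least $M$ to the infimum, so $G_n\ge g_n-\zeta$ on $\Gamma_n$. For large $n$, it follows that
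$$\|g_n(X)-G_n(X)\|\le\zeta+2M\sqrt\eta. \tag{A.11}$$

Write $X_t=X_t^c+X_t^d$, where the two independent Gaussian processes carry the continuous and discrete parts of $F$. Let $r_j^c$ be the covariances of the first. The partial derivatives of $G_n$ are bounded by $2M/(\delta^2n)$, so Gaussian integration by parts gives
$$|E\{X_{n+1}^cG_n(X)\}|\le\frac{2M}{\delta^2n}\sum_{j=1}^n|r_j^c|.$$
By Wiener's lemma, $n^{-1}\sum_{j\le n}|r_j^c|^2\to0$, so the right side tends to zero. Since $\zeta$ and $\eta$ in (A.11) are arbitrary, $E\{X_{n+1}^cg_n(X)\}\to0$. Thus
$$F_c=E\{X_{n+1}^cX_{n+1}\}\le\sqrt{F_c}\,\|X_{n+1}-g_n(X)\|+o(1),$$
which proves (10).

Conversely, let $\Omega$ be a finite set of atoms of $F$, symmetric modulo $2\pi$. Put
$$g_n(y)=\frac1n\sum_{j=1}^n\sum_{\omega\in\Omega}\cos(j\omega)\,\psi_M(y_{n+1-j}).$$
These predictors are continuous and bounded by $M|\Omega|$. If $D_1(x,y)<\delta$, then $|g_n(x)-g_n(y)|\le|\Omega|(1+2M)\delta$, so (B) holds.

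Without clipping, the transfer functions converge boundedly to the indicator of $\Omega$, and the error tends to $1-F(\Omega)$. Clipping adds at most $|\Omega|\,\|X_1-\psi_M(X_1)\|$ to the root error. Choose first $\Omega$ and then $M$ sufficiently large. ∎

### Proof of Theorem 4

We use one estimate in both parts. Let $w\ge1$, and suppose that $\Delta$ is supported on at most $2w$ consecutive integers. Suppose also that
$$|\Delta_j|\le A,\qquad|\Delta_{j+1}-\Delta_j|\le A/w,\qquad1/f(\omega)\le\beta\,(1+w^2|1-e^{i\omega}|^2).$$
Parseval's identity then gives
$$\|\Delta\|_*^2\le\beta\,[2wA^2+(2w+1)A^2]\le5\beta wA^2. \tag{A.12}$$
Below, $c$ and $C$ are positive constants with the dependence stated in the theorem.

(i) Replacing $X_t$ by $(-1)^tX_t$ leaves $k_n^*$ unchanged, so assume $\alpha>0$. Here $\rho_n=\alpha$ and
$$R_n=\frac{1-\alpha^n}{1-\alpha}\ge(1-e^{-1})\min\{n,(1-\alpha)^{-1}\}.$$
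Theorem 2(i) gives the lower bound.

For the upper bound, let $\ell=\lceil(1-\alpha)^{-1}\rceil$. Then $\alpha^\ell\le e^{-1}$, $1/\ell\le1-\alpha\le2/\ell$, and
$$\frac1{f(\omega)}=\frac{(1-\alpha)^2+\alpha|1-e^{i\omega}|^2}{1-\alpha^2}\le\frac2\ell\,(1+\ell^2|1-e^{i\omega}|^2).$$
For $t=0,1,\dots$ and $j\in\mathbb Z$, put
$$\Delta_j^t=\alpha^{|j-1|}\,\big(1-|j-1-t\ell|/\ell\big)_+.$$
These sequences sum to $r_j/\rho_n$ for $j\ge1$. Estimate (A.12) applies with $w=\ell$, $A=Ce^{-t}$ and $\beta=2/\ell$, so $\|\Delta^t\|_*\le Ce^{-t}$. By (A.10), $\Theta_n(2\ell)\le C$. Theorem 1 gives $k_n^*\le C\ell$, and $k_n^*\le n$ always holds.

(ii) Take $U=X_1+\dots+X_n$. Then $E\{\xi U\}\ge cn^{2H-1}$, while (A.9) and (12) give
$$N_k(U)^2\le k\Big(1+2c_2\sum_{j\le k}j^{2H-2}\Big)\le Ck^{2H}.$$
Since $\Theta_n(k)\ge1$ and $1/H<2$,
$$k\Theta_n(k)^2\ge k\Theta_n(k)^{1/H}\ge cn^{2-1/H}.$$
Theorem 1 gives the lower bound.

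For the upper bound, let $\ell$ be the largest power of two not exceeding $n^{2-1/H}$. Use the knots $0,1,2,4,\dots,\ell,2\ell,3\ell,\dots$. For each positive knot $t$, let $\phi_t$ be the piecewise linear hat function that equals one at $t$ and vanishes at the neighboring knots. The functions with $t\le2n$ sum to one on $[1,n]$.

Put $w=\min(t,\ell)$ and $\Delta_j^t=\phi_t(j)r_j/\rho_n$. The function $\phi_t$ is nonzero on at most $2w$ integers, all in $(t/2,2t)$, and its slopes are at most $2/w$ in absolute value. Also $\rho_n\ge r_1\ge c_1$, and
$$|\omega|^{2H-1}\le w^{1-2H}(1+w^2\omega^2).$$
By (12), estimate (A.12) therefore applies with $A=Ct^{2H-2}$ and $\beta=Cw^{1-2H}$. It gives $\|\Delta^t\|_*\le Ct^{2H-2}w^{1-H}$. Summing in (A.10),
$$\Theta_n(2\ell)\le C\sum_{i\ge0}2^{i(H-1)}+C\ell^{H-1}\sum_{1\le b\le2n/\ell}b^{2H-2}\le C(1+\ell^{-H}n^{2H-1})\le C.$$
Thus $K_n\le C\ell$, and Theorem 1 completes the proof. ∎
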